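# Identifying Deep ReLU Networks from Logarithmically Many Linear Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network computes a piecewise affine function. Known results that identify its parameters either use the boundaries between the pieces or, given a finite sample, exclude only nearby parameters. We show that a few pieces suffice, with no information about their boundaries. Consider $L$ hidden layers of width $n$, with input and output dimensions of order $n$. For generic weights and all but an exponentially small fraction of activation patterns, the values and Jacobians at $O(L\log^2(2L)+\log n)$ inputs determine all weights and biases, up to permutation and positive rescaling. Uniqueness holds among all networks of the same architecture. The number of inputs is optimal up to the factor $\log^2(2L)$. The result applies to wide random networks with centered activations. Such networks are also determined exactly by $O(P)$ independent input-output pairs, where $P$ is the number of parameters.

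## 1 Introduction

Whether observations of a neural network determine its parameters is a basic question for teacher-student learning, interpretability and model security. For deep ReLU networks, the known global answers use the function on an open set and read the weights from the surfaces where it bends (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026). A random finite sample misses these surfaces. For finite samples, the available results are local: they exclude other parameters in a neighborhood of the true ones (Bona-Pellissier et al., 2022; Stock & Gribonval, 2023). When gradients are also released, Milli et al. (2019) reconstruct one hidden layer by searching adaptively for the bends.

This leaves a question that, to our knowledge, has remained open: *how many non-adaptive observations determine a deep ReLU network among all networks of its architecture?* The difficulty is that the activation patterns are hidden. A competing network may explain the same observations with entirely different active neurons.

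Our answer rests on the fact that the gates change from one linear piece to another while the weights stay invariant. If the pieces still determine the network infinitesimally after any one neuron is switched off, this invariance determines both the gates and the weights globally.

Our contributions are the following.

- We give a condition on activation patterns under which values and Jacobians determine a network with generic weights. It covers every depth and all widths of at least two, and it assumes nothing about the parameters of the competing network (Theorem 3.1).
- We show that almost all tuples of patterns satisfy the condition once their number exceeds a threshold (Theorem 3.2). For $L\ge2$, this threshold is optimal up to a factor $O(\log^2 L)$ (Proposition 3.3).
- We verify the condition for wide random networks at random inputs, and deduce exact identification from $O(P)$ input-output pairs without any derivatives (Theorem 5.1).

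All proofs are in Appendix B.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$, applied entrywise. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. A property is *generic* if it holds outside a semialgebraic set of measure zero. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 (ReLU network).** Fix $L\ge1$ and widths $n_0=d,\ n_1,\dots,n_L,\ n_{L+1}=m$, all at least two. A parameter $\theta=(W,b)\in\mathbb R^P$ defines
$$z_1=W_0x+b_1,\qquad z_{l+1}=W_lz_l^++b_{l+1}\quad(l\in[L]),\qquad f_\theta(x)=z_{L+1}.$$
Two parameters are *equivalent* if
$$W'_l=Q_{l+1}W_lQ_l^{-1},\qquad b'_l=Q_lb_l \tag{1}$$
for nonnegative monomial matrices $Q_l$, where $Q_0$ and $Q_{L+1}$ are identities.

**Definition 2.2 (Patterns and pieces).** A *pattern* $g$ assigns a gate $g_{l,i}\in\{0,1\}$ to each hidden neuron $(l,i)$. It is *live* if every hidden layer has an active neuron. The pattern of $\theta$ at $x$ has $g_{l,i}=1$ exactly when $z_{l,i}>0$.

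Given patterns $g^1,\dots,g^K$, put $D_l^k=\operatorname{diag}(g^k_l)$ and
$$A^k_{L+1}=I_m,\qquad A_l^k=A^k_{l+1}W_lD_l^k .$$
Wherever the pattern is $g^k$, the network equals the *piece*
$$f_\theta(x)=A_1^kW_0\,x+\sum_{l=1}^{L+1}A_l^kb_l. \tag{2}$$

**Definition 2.3 (Identification).** Let $x_1,\dots,x_K$ be inputs at which no hidden preactivation of $\theta$ vanishes. They *identify* $\theta$ if every $\theta'$ of the same architecture with the same values and Jacobians at these inputs is equivalent to $\theta$.

**Remark.** A piecewise affine function that is differentiable at a point is affine near that point. Matching the value and Jacobian at $x_k$ therefore means that $f_{\theta'}=f_\theta$ near $x_k$.

> **Problem setting.** We observe $K$ affine maps of the form (2), but none of the gates. We ask how large $K$ must be for identification.

## 3 Identifiability Theory via Redundant Rigidity

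**High-level overview.** Fix the patterns and let the weights vary. The tuples of Jacobians then fill a semialgebraic set. If this set has the largest possible dimension, any competing explanation of a generic tuple must produce the same tangent space. Changing the outgoing weights of one first-layer neuron gives a tangent vector of rank one. We show that these vectors reveal the neurons of that layer. The layer can then be removed and the argument repeated.

For $l\in[L]$, $q\ge1$ and a set $S$ of pattern indices, define
$$F^S_{l,q}(V,W_l,\dots,W_L)=(A_l^kV)_{k\in S},\qquad V\in\mathbb R^{n_l\times q}.$$
These are the Jacobians of a network with $q$ inputs and hidden layers $l,\dots,L$. We omit $S$ when it consists of all the live patterns.

**Definition 3.1 (Rigidity).** A *gauge direction* changes the weight $W_e$ of each edge $e=(u\to w)$ by $(\lambda_w-\lambda_u)W_e$, where $\lambda$ vanishes on inputs and outputs. The map $F^S_{l,q}$ is *rigid* if, at a generic point, the kernel of its differential consists of the gauge directions. It is *rigid away from* a neuron if this kernel is spanned by the gauge directions and the changes to edges touching that neuron.

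**Definition 3.2 (Diverse patterns).** A tuple of patterns is *diverse* if its live members satisfy the following.

- **(D1)** $F_{1,d-1}$ is rigid.
- **(D2)** For each hidden neuron $(l,i)$, the map $F^S_{l,n_l}$ with $S=\{k:g^k_{l,i}=0\}$ is rigid away from $(l,i)$.
- **(D3)** For $0\le l\le L$ and $i,j\in[n_l]$, stack the matrices $[A^k_{l+1}\,|\cdots|\,A^k_{L+1}]$ over those $k$ with $g^k_{l,i}=g^k_{l,j}=1$. For generic weights, the result has full column rank. Here inputs count as always active.

> **Intuition.** Conditions (D1) and (D2) say that infinitesimal identifiability survives the loss of one input coordinate or one neuron. Condition (D3) lets us compare what different neurons reveal about the later layers, and it determines the biases. All three are rank conditions that depend only on the patterns.

**Theorem 3.1 (Identifiability from diverse pieces).** For each architecture there is a null set of weights outside which the following holds, for all biases. If no hidden preactivation vanishes at $x_1,\dots,x_K$, and the patterns at these inputs are diverse, then these inputs identify $\theta$.

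For the quantitative results, all hidden layers have width $n$. Put
$$\kappa=\lceil\log_2L\rceil+6,\qquad K_0=C\Big(L\big(\kappa+\tfrac nd\big)\big(\kappa+\tfrac nm\big)+\log n\Big), \tag{3}$$
with $C$ sufficiently large.

**Theorem 3.2 (Almost all patterns are diverse).** If $n\ge\kappa$ and $K\ge K_0$, then all but a fraction $e^{-cK}$ of the $K$-tuples of patterns are diverse.

**What about fewer pieces?** Both terms of (3) are needed, apart from the factors involving $\kappa$.

**Proposition 3.3 (Non-identifiability from fewer pieces).** Let $L\ge2$ and $n\ge4$. For almost every $\theta$, no $K$ inputs identify $\theta$ if
$$K<\max\Big\{\log_2n,\ \ \frac L8\,\max\big(1,\tfrac nd\big)\max\big(1,\tfrac nm\big)\Big\}.$$

> **Discussion.** At any fixed depth $L\ge2$, the two bounds agree up to a constant factor. When $d$ and $m$ are of order $n$, they give $\Theta(\log n)$ pieces, although the network has order $n^2$ parameters. Theorem 3.2 counts patterns and does not say which of them a given network produces. Section 5 supplies this step for random networks.

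## 4 Related Works

**Identification from the function.** Phuong & Lampert (2020), Rolnick & Kording (2020), Bona-Pellissier et al. (2023) and Grigsby et al. (2023) identify ReLU parameters from the geometry of linear regions, under conditions on the widths or the parameters. Grillo & Montúfar (2026) obtain open sets of identifiable parameters for a broad range of architectures. These results use the function on a continuum of inputs.

**Identification from finite samples.** Closest to our question are Bona-Pellissier et al. (2022) and Stock & Gribonval (2023), who prove local identifiability using products of weights along paths. Our notion of rigidity is a rank condition of this kind, and we use the same path expansion. Sarangi et al. (2026) give finite-probe identifiability results for analytic activations when hidden activations are observed.

**Model extraction.** Milli et al. (2019) use $O(n\log n)$ adaptive gradient queries for one hidden layer and a scalar output. Carlini et al. (2020) and Daniely & Granot (2023) use adaptive value queries to find bends in deeper networks. These works give algorithms. Our results are information-theoretic and need no adaptivity.

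**Jacobian tensors.** De Jonghe et al. (2026) show that the Jacobians of a deep network form a ParaTuck-$L$ decomposition. For $L=2$, uniqueness is known with order $n^4$ slices (Harshman & Lundy, 1996; Usevich, 2023). That model has real diagonal factors, and statements about generic real factors do not apply to binary gates.

**Proof techniques.** Comparing the tangent spaces of two decompositions is a standard idea in tensor identifiability (Chiantini & Ottaviani, 2012) and graph rigidity (Connelly, 2005). Condition (D2) is analogous to Tanigawa's (2015) theorem that a graph is globally rigid if it stays rigid after deleting any vertex. Our passage from Jacobians to function values adapts the dimension count of Sontag (2002).

## 5 Case Study: Random Networks

**Setting.** Let $\mu=1/\sqrt{2\pi}$ and $\sigma^2=\frac12-\mu^2$ be the mean and variance of $Z^+$ for $Z\sim\mathcal N(0,1)$. Draw the entries of $W_0$ from $\mathcal N(0,1)$ and those of $W_1,\dots,W_L$ from $\mathcal N(0,1/(n\sigma^2))$, all independently. Set $b_1=0$ and $b_{l+1}=-\mu W_l\mathbf 1$, which centers the activations. Draw the inputs independently from $\mathcal N(0,I_d/d)$.

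**Theorem 5.1 (Identifiability of random networks).** Suppose $K_0\le K\le c\min(n,d)^{1/7}$. Each of the following holds with probability at least $1-e^{-cK}$.

1. The values and Jacobians at $K$ random inputs identify $\theta$.
2. For $N\ge CP$ random inputs, every $\theta'$ with $f_{\theta'}(x_k)=f_\theta(x_k)$ for all $k\in[N]$ is equivalent to $\theta$.

> **Discussion.** When $d$ and $m$ are proportional to a large $n$, the hypothesis allows every depth $L\le n^{1/8}$. Part 2 says that any student of the same architecture with zero training error has recovered the teacher exactly. The student need not be centered, bounded or generic.

## 6 Conclusion

Invariance of the weights across a few linear pieces determines a deep ReLU network globally, with a nearly optimal number of pieces. Several questions remain. We give no efficient reconstruction algorithm, and we do not treat scalar outputs or wider competing networks. Our result for random networks uses centering and requires that $d$ and $m$ are not much smaller than $n$. Finally, Theorem 5.1 uses $O(P)$ input-output pairs, whereas counting parameters gives a lower bound only of order $P/m$.

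# Appendix

## A Preliminaries

We use the following facts about a semialgebraic set $Z$ and a polynomial map $F$. They follow from stratification and Hardt's triviality theorem (Bochnak et al., 1998, Chapters 2 and 9).

- The set $Z$ is null exactly when it has empty interior.
- If $\dim Z=r$, the points near which $Z$ is not a smooth $r$-manifold form a set of dimension less than $r$.
- The image of $\{w:\operatorname{rank}dF(w)<r\}$ has dimension less than $r$.
- The set $\{y:\dim(F^{-1}(y)\cap Z)\ge e\}$ has dimension at most $\dim Z-e$. If all fibers of $F|_Z$ have dimension at most $e$, then $\dim Z\le\dim F(Z)+e$.

We also use Gebelein's (1941) inequality. If $Z_1,Z_2$ are jointly Gaussian with correlation $\rho$, then any square-integrable function of $Z_1$ and any such function of $Z_2$ have correlation at most $|\rho|$ in absolute value.

Finally, we record two facts about gauge directions, for weights $W_l,\dots,W_L$ without zero entries.

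**(G1)** A gauge direction that leaves $W_{l+1},\dots,W_L$ unchanged has $\lambda=0$ in all layers after $l$. If it also leaves column $j$ of $W_l$ unchanged, then $\lambda_{(l,j)}=0$. This follows by working backwards from the outputs.

**(G2)** Suppose $F_{l,q}$ has $p$ weights and $H$ hidden neurons. By (G1), the gauge directions form an $H$-dimensional space, and this space lies in the kernel of $dF_{l,q}$. By semicontinuity, $\operatorname{rank}dF_{l,q}\le p-H$ at *every* point, whatever the patterns. Rigidity means that this bound is attained generically.

## B Proofs

### B.1 Proof for Theorem 3.1

The argument has three steps.

1. Every competing explanation of generic data has the same tangent space as the true one (Lemma B.1).
2. The rank-one vectors in that space reveal the neurons of one layer (Lemma B.2).
3. The layers can therefore be identified in turn (Lemma B.3).

**Lemma B.1 (Common tangent space).** Let $F,F':\mathbb R^p\to\mathbb R^N$ be polynomial. Suppose $dF$ has generic rank $r$ and $dF'$ has rank at most $r$ everywhere. Let $Z\subsetneq\mathbb R^p$ be algebraic. For generic $w$, every $w'$ with $F'(w')=F(w)$ satisfies:

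(a) $\operatorname{im}dF'(w')=\operatorname{im}dF(w)$, and this space has dimension $r$;

(b) $w'$ is a limit of points of $F'^{-1}(F(w))\setminus Z$.

*Proof.* The set $Y=F(\mathbb R^p)\cup F'(\mathbb R^p)$ has dimension $r$. Let $Y_0$ be the union of three sets:

- the points near which $Y$ is not a smooth $r$-manifold;
- the image under $F'$ of $\{\operatorname{rank}dF'<r\}$;
- the set $\{y:\dim(F'^{-1}(y)\cap Z)\ge p-r\}$.

By Appendix A, $\dim Y_0<r$. Hence $F^{-1}(Y_0)$ has empty interior, and a generic $w$ has $\operatorname{rank}dF(w)=r$ and $y=F(w)\notin Y_0$.

Both differentials then have rank $r$ and map into $T_yY$, which proves (a). Near $w'$, the fiber of $F'$ is a manifold of dimension $p-r$. It meets $Z$ in a set of smaller dimension, which proves (b). ∎

From now on, discard the patterns that are not live. Let $\mathbf A_l$ be the vertical stack of the matrices $A^k_l$, and let $U_l$ be its column space. By (D3), $\mathbf A_l$ has full column rank for generic weights.

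When a layer $l$ is fixed, write $w_i$ for column $i$ of $W_l$. For a stacked vector $v$, let $g_i\circ v$ be obtained by zeroing the blocks in which $(l,i)$ is inactive. Column $i$ of $\mathbf A_l$ is then
$$a_i=g_i\circ\mathbf A_{l+1}w_i .$$

Call weights *regular* for given live patterns if they have no zero entry and $A^k_{l+1}w_i\ne0$ for all $k,l,i$. All-ones weights are regular, so the irregular weights form a proper algebraic set. For regular weights, the nonzero blocks of $a_i$ are exactly those in which $(l,i)$ is active.

**Lemma B.2 (Rank-one tangent vectors).** Let the patterns be diverse and $W$ generic. Consider $F=F_{l,n_l}$ at $V=I$.

(a) The kernel of $dF$ consists of the gauge directions.

(b) A vector of $U_l$ that vanishes wherever $(l,i)$ is inactive is a multiple of $a_i$.

(c) Suppose $v\varphi^\top\in\operatorname{im}dF$, with $v\notin U_l$ and $\varphi\neq0$. Then, for some $i$, the vector $\varphi$ is a multiple of $e_i$ and $v\in g_i\circ U_{l+1}+U_l$.

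*Proof.* Right multiplication of $V$ by an invertible matrix is a symmetry of $F$, so (D2) applies at $V=I$. For a tangent vector $\delta$ we have $dF(\delta)=\delta\mathbf A_l+\mathbf A_l\,\delta V$.

Suppose $dF(\delta)$ vanishes wherever $(l,i)$ is inactive. By (D2), after subtracting a gauge direction, $\delta$ changes only $w_i$ and row $i$ of $V$. Calling these changes $y$ and $\eta^\top$, we get
$$dF(\delta)=(g_i\circ\mathbf A_{l+1}y)\,e_i^\top+a_i\eta^\top. \tag{4}$$

(a) Suppose (4) is zero. As $a_i\ne0$, we have $\eta=\lambda e_i$ for some $\lambda$. Then (D3) gives $y=-\lambda w_i$, which is a gauge direction.

(b) If $\mathbf A_lu$ is such a vector, apply (D2) to $\delta V=ue_1^\top$ and $\delta W=0$. By (G1), the gauge part has $\lambda=0$ except at $(l,i)$. Hence $u_j=0$ for $j\ne i$.

(c) Write $v\varphi^\top=dF(\delta)$ and choose $i$ with $\varphi_i\ne0$. Put $u=\delta Ve_i/\varphi_i$. Replace $\delta V$ by $\delta V-u\varphi^\top$ and $v$ by $v-\mathbf A_lu$. This preserves the equation and makes $\delta Ve_i=0$.

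Column $i$ of the equation now reads $\varphi_iv=\delta a_i$. Thus $v$ vanishes wherever $(l,i)$ is inactive, and so does the whole matrix $dF(\delta)=v\varphi^\top$. Therefore (4) applies. Reducing its columns modulo $U_l$ gives
$$v\varphi^\top\equiv(g_i\circ\mathbf A_{l+1}y)e_i^\top .$$
Since $v\notin U_l$, the claim follows. ∎

**Lemma B.3 (Layerwise identification).** Let the patterns be diverse, $W$ generic and $l\in[L]$. Let $g'$ be any live patterns and $W'$ any regular weights for them, and suppose $U'_l=U_l$. Then there are monomial matrices $Q_l,\dots,Q_L$ such that, with $Q_{L+1}=I$,
$$W'_s=Q_{s+1}W_sQ_s^{-1},\qquad D'^k_s=Q_sD^k_sQ_s^{-1}\qquad(l\le s\le L). \tag{5}$$
In particular, $\mathbf A'_s=\mathbf A_sQ_s^{-1}$.

*Proof.* We use downward induction on $l$. Write $\mathbf A'_lV'=\mathbf A_l$ with $V'$ invertible. Let $F$ and $F'$ be the maps $F_{l,n_l}$ for $g$ and $g'$.

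By Lemma B.2(a) and (G2), Lemma B.1 applies to each of the finitely many choices of $g'$. Its conclusion (a) is invariant under right multiplication by invertible matrices. For generic $W$ it therefore holds at $V=I$. Thus $dF'$ at $(V',W')$ has the same image as $dF$ at $(I,W)$. Comparing dimensions, its kernel consists exactly of the gauge directions.

*The neurons of layer $l$.* Fix $j$ and let $\varphi^\top$ be row $j$ of $V'$. Changing $w'_j$ by $y$ produces the tangent vector $v\varphi^\top$, where $v=g'_j\circ\mathbf A'_{l+1}y$.

If $v=\mathbf A'_lu$ for some $u$, then the change $(\delta w_j',\delta V')=(y,-u\varphi^\top)$ lies in the kernel. By (G1), $y$ is then a multiple of $w_j'$. Since $n_{l+1}\ge2$, some $y$ therefore gives $v\notin U_l$.

By Lemma B.2(c), $\varphi$ has exactly one nonzero entry. Hence $Q_l:=V'$ is monomial. After relabeling and rescaling this layer of the competitor, we may assume $V'=I$. Then $a'_i=a_i$, and regularity gives $g'_i=g_i$ for all $i$.

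*The later layers.* If $l=L$, then $\mathbf A'_{L+1}=\mathbf A_{L+1}$, so $a'_i=a_i$ gives $w'_i=w_i$.

Now let $l<L$ and $v'\in U'_{l+1}$. For every $i$, Lemma B.2(c) gives
$$g_i\circ v'\in g_i\circ U_{l+1}+U_l .$$
The summand in $U_l$ vanishes wherever $(l,i)$ is inactive, so it is a multiple of $a_i$ by Lemma B.2(b). Thus $g_i\circ v'=g_i\circ\mathbf A_{l+1}y_i$ for some $y_i$.

Restricting to the blocks in which both $i$ and $j$ are active, (D3) gives $y_i=y_j$. Every block has an active neuron, so $v'\in U_{l+1}$. Hence $\mathbf A'_{l+1}=\mathbf A_{l+1}R$ for a square matrix $R$.

If $Ry=0$, then changing only $w'_1$ by $y$ lies in the kernel, so it is a gauge direction. It leaves $V'$ and all later weights unchanged, which forces $\lambda=0$ and $y=0$. Thus $R$ is invertible and $U'_{l+1}=U_{l+1}$.

The induction hypothesis gives (5) for $s>l$, together with $R=Q_{l+1}^{-1}$. Finally, $a'_i=a_i$ and (D3) give $Rw'_i=w_i$. Undoing the relabeling yields (5) for $s=l$. ∎

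*Proof of Theorem 3.1.* There are countably many tuples of patterns, so it suffices to treat one diverse tuple $g$. Suppose $f_{\theta'}=f_\theta$ near every $x_k$. Move each $x_k$ slightly so that the pattern $g'^k$ of $\theta'$ is constant near it. The two pieces (2) then agree for every $k$. For generic $W$, each live pattern has a nonzero Jacobian, so the corresponding $g'^k$ is live too.

*Weights.* The map $F=F_{1,d}$ is rigid. Indeed, by (D1), a kernel vector is a gauge direction plus a change in the first column of $W_0$, and that change vanishes because $\mathbf A_1$ is injective. We apply Lemma B.1 to $F$, the corresponding map $F'$ for $g'$, and the set $Z$ of irregular weights.

Assume first that $W'$ is regular. Then $\ker dF'$ consists of gauge directions. By (G1), no nonzero gauge direction changes only $W_0'$, so $\mathbf A'_1$ is injective.

For $v\in U'_1$, the matrix $ve_1^\top$ lies in $\operatorname{im}dF'=\operatorname{im}dF$. It vanishes in columns $2,\dots,d$. By (D1), it is therefore produced by changing only the first column of $W_0$, so $v\in U_1$. Hence $U'_1=U_1$.

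Lemma B.3 now gives (5) with $l=1$. The identity $\mathbf A'_1W'_0=\mathbf A_1W_0$ gives $W'_0=Q_1W_0$.

An arbitrary $W'$ is a limit of regular solutions, by Lemma B.1(b). Pass to a subsequence along which the permutations in the $Q_l$ are constant. The weights along it are bounded, and $W$ has no zero entry. Working forwards from the inputs bounds the nonzero entries of the $Q_l$ above. Working backwards from the outputs bounds them away from zero. Hence the same relations hold for $W'$.

*Biases.* Equality of the offsets in (2) now reads
$$\sum_l\mathbf A_l(Q_l^{-1}b'_l-b_l)=0 .$$
By (D3) with $l=0$, we get $b'_l=Q_lb_l$.

*Signs.* At any retained input, induction over the layers gives $z'_l=Q_lz_l$. Corresponding neurons have equal gates by (5), and $z_l$ has no zero entry. Hence all nonzero entries of $Q_l$ are positive, which proves (1). ∎

### B.2 Proof for Theorem 3.2

Each of (D1)–(D3) asks that a matrix with polynomial entries in the weights attain an a priori upper bound on its rank. For (D2), this bound is (G2) for the network with the neuron deleted. It therefore suffices to verify each condition at one convenient choice of weights.

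**Wires.** Partition $[n]$ into $r=\lfloor n/\kappa\rfloor$ *bundles* with sizes between $\kappa$ and $2\kappa$. *Wire* $p$ consists of bundle $p$ in every hidden layer.

Consider $F_{l,q}$, with $q=d-1$ for (D1) and $q=n$ for (D2). Attach each wire to one input and one output, as evenly as possible. Give weight one to all edges that join consecutive bundles of a wire, or that join a wire to its input or output. Give all other edges weight zero.

In each layer, at most $\alpha=4(\kappa+n/d)$ neurons are attached to a given input, and at most $\beta=2(\kappa+n/m)$ to a given output. Put $M=(L+1)\alpha\beta$.

**Tests.** A *test* consists of prescribed values for at most two gates, together with a linear space of multilinear polynomials in the remaining gates. There are two types.

- *Rigidity tests.* Fix an input $t$ and an output $o$. For (D1), prescribe nothing. For (D2), prescribe $g_{l,i}=0$. The space consists of the $(o,t)$ entries of $\delta(A_lV)$, viewed as functions of the pattern, as $\delta$ ranges over all tangent vectors.
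- *Independence tests.* Fix $l,i,j$ as in (D3) and an output $o$. If $l\ge1$, prescribe $g_{l,i}=g_{l,j}=1$. The space consists of the functions $\sum_{s>l}(A_sy_s)_o$, with arbitrary vectors $y_s$.

A function in a rigidity test has the path expansion
$$f(g)=\sum_{\text{paths }\pi:\,t\to o}\delta\Big(\prod_{e\in\pi}W_e\Big)\prod_{\text{hidden }u\in\pi}g_u. \tag{6}$$
Call an edge $u\to w$ *relevant* if $u$ is $t$ or is attached to $t$, the vertex $w$ is $o$ or is attached to $o$, and neither is prescribed to be inactive. Only changes to relevant edges contribute to (6). Consequently, every test space of either type has dimension at most $M$.

A pattern is *usable* for a test if it has the prescribed values and wire 1 has an active neuron in every layer. Usable patterns are live.

**Lemma B.4 (Non-vanishing).** Let $f\ne0$ belong to a test space. With probability at least $1/64$, a uniformly random pattern is usable and satisfies $f(g)\neq0$.

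*Proof.* We will choose at most two wires and a few *free* gates. Call a gate *special* if it is free or prescribed. There will be at most five special gates, with at most three in any layer, and the following will hold:

$(*)$ Whenever every bundle of the chosen wires contains an active non-special neuron, $f$ is a nonzero polynomial in the free gates.

This suffices. The non-special gates provide such a neuron in every bundle of the chosen wires and of wire 1 with probability at least $1-3L\,2^{3-\kappa}\ge1/2$. A nonzero multilinear polynomial is nonzero at some binary point. The special gates therefore take suitable values with conditional probability at least $2^{-5}$.

*Independence tests.* If $f$ is a nonzero constant, no free gate is needed. Otherwise, take the earliest hidden layer $s$ containing a neuron $(s,h)$ that is attached to $o$ and has $y_{s,h}\ne0$. Free its gate. The coefficient of that gate is $y_{s,h}$ times the number of active paths from the neuron to $o$ inside its wire. This gives $(*)$.

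*Rigidity tests, first case.* Suppose $\delta_e\neq0$ for a relevant edge $e=(u\to w)$ of weight zero. Free the gates of its hidden endpoints. In (6), the coefficient of their product is $\delta_e$ times two counts: the active weight-one paths from $t$ to $u$, and those from $w$ to $o$. Choosing the wires of the hidden endpoints gives $(*)$.

*Rigidity tests, second case.* Otherwise, only paths inside wires contribute to (6). For some wire, the function
$$h(i_l,\dots,i_L)=\sum_{e\in\pi}\delta_e$$
is not identically zero on the paths $\pi$ of that wire that avoid the prescribed neuron. It is a sum of functions of consecutive indices. Choose this wire. There are three possibilities.

1. Some double difference of $h$ is nonzero, taken between neurons $u,u'$ of one layer and $w,w'$ of the next. Free these four gates. The alternating sum of the coefficients of $g_ug_w,\ g_{u'}g_w,\ g_{u'}g_{w'},\ g_ug_{w'}$ equals this double difference times the product of the numbers of active neurons in the other bundles.
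2. All these double differences vanish, but $h$ is not constant. Then $h=\sum_sh_s(i_s)$, and $h_s(u)\ne h_s(u')$ for some $s,u,u'$. Free $g_u$ and $g_{u'}$. Their coefficients differ by $h_s(u)-h_s(u')$ times the analogous product.
3. The function $h$ is a nonzero constant. Free one gate of the wire. Its coefficient is $h$ times the analogous product.

In each case $(*)$ holds. ∎

A test *passes* if no nonzero function in its space vanishes on all usable patterns among $g^1,\dots,g^K$.

**Lemma B.5.** If all tests pass, the patterns are diverse.

*Proof.* In an independence test, a nonzero tuple $(y_s)$ gives a nonzero function for some output, by the calculation above. This proves (D3).

For (D1) or (D2), let $\delta$ lie in the kernel at the wire weights. Since the tests pass, (6) vanishes identically for every $o$ and $t$. For (D2), disregard the inactive neuron and its edges.

Every remaining edge of weight zero is relevant for some $(o,t)$. The first case above therefore shows that $\delta$ vanishes on all such edges. It then follows from (6) that $\delta$ sums to zero along every complete path inside a wire.

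Let $\lambda_u$ be the sum of $\delta$ along a path of the wire from its input to $u$. Any two such paths have a common continuation to the output, so $\lambda_u$ is well defined. Then $\delta_e=(\lambda_w-\lambda_u)W_e$ on every remaining edge, as required. ∎

*Proof of Theorem 3.2.* Reveal the patterns one at a time. For a given test, track the subspace of functions that vanish on all usable patterns seen so far. While this subspace is nonzero, Lemma B.4 shows that its dimension drops with conditional probability at least $1/64$.

Our choice of $K_0$ ensures $K\ge128M$. By the Chernoff bound,
$$\Pr(\text{the test fails})\le\Pr\big(\operatorname{Bin}(K,1/64)<M\big)\le e^{-K/512}. \tag{7}$$

Inputs with no attached wire give identical test spaces, and the same holds for outputs. There are therefore at most $4Ln^3$ distinct tests. A union bound and (3) complete the proof. ∎

### B.3 Proof for Proposition 3.3

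Small changes of $\theta$ preserve its patterns near the given inputs. It suffices to find a nearby inequivalent parameter with the same pieces.

If $K<\log_2n$, two neurons $i\neq j$ of the first layer have the same gates at all $K$ inputs. The matrix $G=I+\varepsilon e_ie_j^\top$ then commutes with every $D_1^k$. Replacing $(W_0,b_1,W_1)$ by $(GW_0,Gb_1,W_1G^{-1})$ preserves the pieces. For generic $W_0$ and small $\varepsilon\ne0$, row $i$ of $GW_0$ is proportional to no row of $W_0$. The two parameters are therefore inequivalent.

For the second bound, vary only $W_1,\dots,W_{L-1}$. With the other parameters fixed, each piece lies in an affine space of dimension at most $\min(m,n)(\min(d,n)+1)$. For almost every $\theta$ and every tuple of patterns, the map from these weights to the pieces has locally constant rank. Its local fiber has dimension at least
$$(L-1)n^2-2K\min(m,n)\min(d,n)>\tfrac12Ln^2-\tfrac14Ln^2\ge Ln .$$
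An equivalence class has dimension at most $Ln$, so the fiber contains an inequivalent parameter. ∎

### B.4 Proof for Theorem 5.1

Almost surely, the weights avoid the null set of Theorem 3.1 and no sampled preactivation vanishes. Part 1 therefore follows from the next lemma.

**Lemma B.6.** Under the hypotheses of Theorem 5.1, the patterns at $K$ random inputs are diverse with probability at least $1-e^{-\gamma K}$, where $\gamma=1/2048$.

*Proof.* Condition on the inputs and on $W_0,\dots,W_{l-2}$. The vectors $(z_{l,i}(x_k))_{k\in[K]}$ are then independent across neurons $i$, with common law $\mathcal N(0,\Sigma_l)$. Here $\Sigma_1$ is the Gram matrix of the inputs, and
$$(\Sigma_{l+1})_{kk'}=\frac1{n\sigma^2}\sum_{i=1}^n\big(z_{l,i}(x_k)^+-\mu\big)\big(z_{l,i}(x_{k'})^+-\mu\big).$$

*The covariances stay close to the identity.* Let $\epsilon_l$ be the largest absolute entry of $\Sigma_l-I$. For centered jointly Gaussian $Z_1,Z_2$ with variances $q_1,q_2$,
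$$\mathbb E(Z_1^+-\mu)(Z_2^+-\mu)=\operatorname{Cov}(Z_1^+,Z_2^+)+\mu^2(\sqrt{q_1}-1)(\sqrt{q_2}-1).$$
We have $\operatorname{Var}(Z_1^+)=\sigma^2q_1$. Gebelein's inequality gives $|\operatorname{Cov}(Z_1^+,Z_2^+)|\le\sigma^2|\operatorname{Cov}(Z_1,Z_2)|$. Since $\mu^2<\sigma^2$, the conditional mean of $\Sigma_{l+1}$ is entrywise within $\epsilon_l+\epsilon_l^2$ of $I$.

Put $\tau=C_1\sqrt{K/\min(n,d)}$, with $C_1$ a large absolute constant. Note that $L\le K$. Taking $c$ small in the hypothesis ensures
$$4K^3\tau\le1/1024,\qquad\text{and hence}\qquad(2L\tau)^2\le\tau .$$

While $\epsilon_l\le1$, the summands above have bounded sub-exponential norms. Apply Bernstein's inequality to each of the $LK^2$ covariance entries. Except with probability $e^{-K}$, we obtain $\epsilon_1\le\tau$ and $\epsilon_{l+1}\le\epsilon_l+\epsilon_l^2+\tau$.

By induction, $\epsilon_l\le2l\tau$. Thus the event
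$$\mathcal E=\{\|\Sigma_l-I\|_{\rm op}\le\eta\ \text{ for all }l\in[L]\},\qquad \eta=2K^2\tau,$$
has probability at least $1-e^{-K}$.

*Comparison with uniform patterns.* If $\|\Sigma-I\|_{\rm op}\le\eta$, the density of $\mathcal N(0,\Sigma)$ is at most $\big(\frac{1+\eta}{1-\eta}\big)^{K/2}$ times that of $\mathcal N(0,(1+\eta)I)$. Each orthant therefore has probability at most $e^{2\eta K}2^{-K}$.

Now fix $G$ neurons and values for all their $GK$ gates. Conditioning layer by layer, these values occur together with $\mathcal E$ with probability at most $e^{2\eta KG}2^{-KG}$.

The outcome of a test depends only on the prescribed gates, on wire 1, and on the wires attached to its input and output. It therefore involves at most
$$G\le L(\alpha+\beta+2\kappa)+2\le K$$
neurons. Since $2\eta K\le1/1024$, inequality (7) gives
$$\Pr(\mathcal E\text{ holds and the test fails})\le e^{K/1024}e^{-K/512}.$$
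By Lemma B.5 and (3), the patterns fail to be diverse with probability at most
$$e^{-K}+4Ln^3e^{-K/1024}\le e^{-\gamma K}.\qquad∎$$

*Proof of Theorem 5.1, part 2.* Fix $\theta$. Call an input $x$ *accidental* for $\theta'$ if $f_{\theta'}$ and $f_\theta$ agree at $x$ but on no neighborhood of $x$. This condition is semialgebraic in $(\theta',x)$. For each $\theta'$, the accidental inputs have empty interior, so they form a set of dimension at most $d-1$.

Consider the tuples of $P+1$ inputs that are all accidental for a common $\theta'$. They form a set of dimension at most
$$P+(P+1)(d-1)<(P+1)d .$$
Almost surely, therefore, every interpolating $\theta'$ agrees with $\theta$ near at least $N-P$ of the sampled inputs.

By Lemma B.6 and Markov's inequality, with probability at least $1-e^{-\gamma K/2}$, at most a fraction $e^{-\gamma K/2}$ of the $K$-subsets of the sample are not diverse. On the other hand, any $N-P$ inputs contain a fraction
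$$\binom{N-P}{K}\Big/\binom NK\ \ge\ \Big(1-\frac P{N-K}\Big)^K>e^{-\gamma K/2}$$
of all $K$-subsets. The last inequality uses $K\le P$ and $N\ge CP$.

Every interpolating $\theta'$ thus agrees with $\theta$ near some $K$ inputs whose patterns are diverse. By Theorem 3.1, it is equivalent to $\theta$. ∎
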